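# Blind Separation of Finite-Variance Sources by a Contrast without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a single affine invariant index of non-Gaussianity with the following property. For every invertible instantaneous mixture of independent real sources of finite variance, not all Gaussian, its local maxima over the linear combinations of the observations are exactly the non-Gaussian sources. No density, bounded support or higher moment is required, and no moment of order below two can replace the variance. The index is a Lipschitz function of the standardized quantile function, so it can be applied directly to a sample. For i.i.d. observations of a fixed number of non-Gaussian sources of finite variance, all local maxima of the empirical criterion lie within $O_P(n^{-1/2})$ of separating vectors. The results are theoretical: the index contains universal constants that we do not evaluate numerically.

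**Index Terms**

Separation of sources. Contrast. Spurious maxima. Projection pursuit. Characteristic function. Quantile. Blind deconvolution.

## I. INTRODUCTION

Let $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an invertible $K\times K$ matrix and the real sources $S_1,\dots,S_K$ are independent and non-constant. A standard way to recover a source is to maximize over $\mathbf b$ an index of the distribution of $\mathbf b^{\mathrm T}\mathbf X$ [3], [5]. The maximization is done by local search, so it is not enough that the global maximum be a source. One wants every local maximum to be a source. Since the separation is blind, one also wants this whatever the source distributions are.

Pham [9] obtained two partial guarantees, for criteria that extract all the sources at once. His criterion based on differences of quantiles has a local optimum at the solution, under conditions on the sources. His criterion based on the range has its global optimum there, provided the sources are bounded. The range was later shown to have no spurious local optimum [10], [14]. The kurtosis has the same property for sources with finite, non-zero fourth cumulants [4], [12]. Belkin, Rademacher and Voss [1] traced the behavior of cumulants to convexity in the squared mixing coefficients.

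Indices that detect every non-Gaussian distribution have had no such guarantee. The entropy has spurious optima [13]. The $L^2$ distance to the Gaussian quantile function has the correct global maximum under finite variance, but it too exhibits spurious local maxima [6]. The usual non-polynomial FastICA criteria have spurious solutions [15], and the characteristic function contrast of [7] is guaranteed only under further conditions on the sources. When all moments exist, one can take a weighted maximum of bounded functions of all the cumulants. That device is undefined for power-law tails, and it is discontinuous in the $L^2$ distance between quantile functions.

We show that one index can detect every non-Gaussian distribution of finite variance, be Lipschitz in that distance, and never have a spurious maximum (Theorem 1). The absence of spurious maxima carries over to large samples, with the root-$n$ rate when no source is Gaussian (Theorem 2).

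The construction keeps two features of [9]: derivatives are replaced by finite differences, and the global argument rests on additivity over independent summands. Here the differences are those of the logarithm of the characteristic function, a function already used for separation in [7], [16]. We also use the convexity idea of [1]. In our setting convexity fails for some sources. The new point is to combine the additive quantities so that positive curvature is forced wherever a spurious maximum could occur.

Proofs are collected in the Appendix. We write $^{\mathrm T}$ for the transpose and $\mathbf e_j$ for the $j$-th coordinate vector.

## II. METHOD

Call a random variable *standardized* if it has mean 0 and variance 1. Every functional below is first defined for standardized $Y$. For any other variable of finite positive variance, it is evaluated after standardization.

Let $Y'$ be an independent copy of $Y$ and put
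$$W=(Y-Y')/\sqrt2,\qquad \chi(t)=\mathrm E\cos(tW)=|\mathrm E e^{itY/\sqrt2}|^2 .$$
Since $\chi(t)\ge 1-t^2/2$, we have $\chi\ge1/2$ on $[-1,1]$. Only these frequencies enter the index. For an integer $k\ge2$, define the central difference
$$\Delta_kf=\sum_{l=-k}^k(-1)^l\binom{2k}{k+l}f(l).$$
For $0\le z\le 1/k^2$, put
$$c_k(Y;z)=\Delta_k[\ln\chi(\sqrt z\,\cdot)],\qquad G_k(Y;z)=\int_0^z(\sqrt z-\sqrt s)^2\,c_k(Y;s)\,\frac{ds}{s^2}. \tag{2.1}$$
The integral converges absolutely (Appendix A). If the $S_j$ are independent and standardized and $\sum w_j^2=1$, then $\chi$ factorizes, and a change of variable gives
$$G_k\Big(\sum_jw_jS_j;z\Big)=\sum_jG_k(S_j;w_j^2z). \tag{2.2}$$
This identity plays the role that additivity of the range plays in [9].

The ratio $\gamma_k(Y;z)=G_k(Y;z)/z^k$ is a truncated cumulant. If $W$ has a finite cumulant $\kappa_{2k}$ of order $2k$, then $c_k(Y;s)=\kappa_{2k}s^k+o(s^k)$, so
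$$\lim_{z\to0}\gamma_k(Y;z)=\frac{\kappa_{2k}}{k(k-1)(2k-1)}. \tag{2.3}$$

For $0<z\le1/(k+1)^2$, define
$$\begin{aligned}
U_k(Y;z)&=z^k\,[\gamma_{k+1}(Y;z)-M_k],\\
V_k(Y;z)&=z^k\tanh\big\{\gamma_k(Y;z)+z\,[\gamma_{k+1}(Y;z)+M_k]^2-N_k\sqrt z\big\}.
\end{aligned}$$
The index is
$$J(Y)=\sup_{k\ge2}\ \sup_{0<z\le1/(k+1)^2}\ \varepsilon_k\max\{U_k(Y;z),V_k(Y;z)\}. \tag{2.4}$$
The positive constants $M_k,N_k,\varepsilon_k$ depend only on $k$ and are fixed in Appendix B. In particular, they depend neither on the sources nor on their number.

Roughly speaking, $U_k$ responds to a large or infinite moment of order $2k+2$. The quantity $V_k$ responds to a positive cumulant of order $2k$, however small. Because $\tanh<1$, it can attain the supremum only where $\gamma_{k+1}$ is bounded.

For standardized variables with quantile functions $Q_Y$ and $Q_{\tilde Y}$, let
$$d(Y,\tilde Y)^2=\int_0^1[Q_Y(u)-Q_{\tilde Y}(u)]^2\,du .$$
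This is the minimum of $\mathrm E(Y-\tilde Y)^2$ over all couplings [2].

**Proposition 1:** We have $J(Y)\ge0$, with equality if and only if $Y$ is Gaussian. Moreover,
$$|J(Y)-J(\tilde Y)|\le d(Y,\tilde Y),$$
and the contribution of order $k$ to (2.4) is at most $2^{1-k}$.

A *term* is one of the functionals $\varepsilon_kU_k(\cdot\,;z)$ or $\varepsilon_kV_k(\cdot\,;z)$, with $k$ and $z$ fixed. A term $F$ is *active* at $Y$ if $F(Y)=J(Y)>0$. Terms are continuous in $z$ and tend to 0 with $z$ (Lemma 2). By Proposition 1, every non-Gaussian $Y$ therefore has an active term.

## III. THE CONTRAST PROPERTY

A unit vector $\mathbf b$ is *separating*, and *extracts* $S_j$, if $\mathbf b^{\mathrm T}\mathbf X$ is a multiple of $S_j$.

**Theorem 1:** Let $\mathbf X=\mathbf{AS}$ with $\mathbf A$ invertible. Suppose that the sources are independent, have finite positive variances, and are not all Gaussian. Then the local maximizers of $\mathbf b\mapsto J(\mathbf b^{\mathrm T}\mathbf X)$ on the unit sphere are exactly the vectors that extract a non-Gaussian source. All these maxima are strict.

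By affine invariance, we may assume that the sources are standardized and study $J(\mathbf w^{\mathrm T}\mathbf S)$ for $\|\mathbf w\|=1$. The theorem follows from the next two propositions.

### A. The case of a mixture

An output containing several sources is the sum of one of them and an independent remainder. It therefore suffices to treat two variables.

**Proposition 2:** Let $S_1,S_2$ be independent and standardized, and put $Y_y=\sqrt y\,S_1+\sqrt{1-y}\,S_2$. Let $0<y_*<1$, and let $F$ be active at $Y_{y_*}$. Then $f(y)=F(Y_y)$ is twice continuously differentiable on $(0,1)$, and
$$f'(y_*)=0\quad\Longrightarrow\quad f''(y_*)>0 .$$

Since $J(Y_y)\ge f(y)$ with equality at $y_*$, a non-Gaussian mixture is never a local maximum. Neither is a Gaussian output. Its index is 0, and adding a small multiple of a non-Gaussian source makes the index positive. Here we use Cramér's theorem that the independent summands of a Gaussian variable are Gaussian [8].

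The square in $V_k$ is what makes the proof work for heavy tails. A source with a tiny weight is hardly visible in the output, yet its rare large values can cancel the slope of $\gamma_k$ without contributing curvature. Those same values give $\gamma_{k+1}$ a large slope, and the square turns that slope into curvature.

### B. The case of a single source

**Proposition 3:** Let $S_j$ be non-Gaussian. There is $\lambda_0>0$ such that every term $F$ active at $S_j$ satisfies, for some $\lambda\ge\lambda_0$,
$$F(S_j+\boldsymbol\xi^{\mathrm T}\mathbf S)=F(S_j)-\lambda\|\boldsymbol\xi\|^2+o(\|\boldsymbol\xi\|^2),\qquad \boldsymbol\xi\perp\mathbf e_j,\ \boldsymbol\xi\to\mathbf 0 .$$
Furthermore, $\pm\mathbf e_j$ are strict local maximizers of $J(\mathbf w^{\mathrm T}\mathbf S)$ on the sphere.

Once a source has been extracted, the outputs uncorrelated with it are the combinations of the remaining sources. Theorem 1 then applies again, as in the deflation scheme of [4]. If at most one source is Gaussian, $K-1$ local maximizations thus separate the whole mixture. This is the identifiability condition of [3].

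### C. Sharpness and infinite mixtures

The variance cannot be replaced by a moment of order $\alpha<2$, for this or any other affine invariant index. Take i.i.d. symmetric stable sources with exponent $\alpha'\in(\alpha,2)$. They are non-Gaussian and have finite moments of order $\alpha$. Every non-zero combination of them is distributed as a multiple of $S_1$, so any such index is constant on the sphere.

The number of sources, on the other hand, need not be finite. This gives the corresponding result for blind deconvolution, where $\mathbf w$ is the combined response of channel and equalizer. The criterion of [12] requires a non-zero kurtosis for this purpose.

**Corollary:** Let $S(t)$, $t\in\mathbb Z$, be i.i.d., standardized and non-Gaussian. The local maximizers of $J(\sum_tw_tS(t))$ on the unit sphere of $\ell^2$ are exactly the sequences with one non-zero coefficient.

## IV. MAXIMIZATION OF THE EMPIRICAL CRITERION

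Let $\mathbf X(1),\dots,\mathbf X(n)$ be independent copies of $\mathbf X$. Let $\hat J_n(\mathbf b)$ be the value of $J$ at the empirical distribution of the $\mathbf b^{\mathrm T}\mathbf X(t)$. It is defined for all unit $\mathbf b$ once the sample covariance matrix is invertible, which holds almost surely for large $n$. By Proposition 1, it is a Lipschitz function of the standardized order statistics. No density estimate is involved.

Uniform convergence alone would allow small spurious maxima to appear anywhere on the sphere. Proposition 2 excludes them, because it concerns the derivatives of smooth terms, and these derivatives also converge.

**Theorem 2:** Under the assumptions of Theorem 1, with $K$, $\mathbf A$ and the source distributions fixed, let $\mathcal M_n$ be the set of all local maximizers of $\hat J_n$ on the unit sphere.

(i) Almost surely, every limit point of a sequence $\mathbf b_n\in\mathcal M_n$ either extracts a non-Gaussian source or yields a combination of Gaussian sources only. Every vector extracting a non-Gaussian source is the limit of such a sequence. In particular, if at most one source is Gaussian, all limit points are separating.

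(ii) If no source is Gaussian, the Hausdorff distance between $\mathcal M_n$ and the set of separating vectors is $O_P(n^{-1/2})$.

The rate requires no moment beyond the second. Its constant depends on the sources and on $\mathbf A$. We make no claim about running time, statistical efficiency, or the sample size needed as $K$ grows.

## APPENDIX

### A. Estimates for the truncated cumulants

In this part $Y$ is standardized and is omitted from the notation. The letter $C$ denotes constants depending only on $k$, and $0<z\le1/k^2$. Put
$$\tau_m(z)=\mathrm E[W^2\min(zW^2,1)^m],\qquad p_k(z)=\mathrm E(2-2\cos\sqrt zW)^k .$$
Since $\mathrm E[W^2;W^2\ge1/2]\ge1/2$, we have
$$z^m\le2^{m+1}\tau_m(z). \tag{A.1}$$

We use the classical identities
$$\Delta_k\cos(x\,\cdot)=(2-2\cos x)^k,\qquad \Delta_kf=(-1)^k\,\mathrm Ef^{(2k)}(T), \tag{A.2}$$
where $T$ is a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$. With $\Gamma(u)=\ln(1-u)+u$, the first identity gives
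$$c_k(s)=p_k(s)+\Delta_k[\Gamma(1-\chi(\sqrt s\,\cdot))]. \tag{A.3}$$
Note that $|\Gamma'(u)|\le2u$ on $[0,\frac12]$. Also, since $k\ge2$,
$$\int_0^\infty(2-2\cos\sqrt s\,x)^k\,\frac{ds}{s^2}=Cx^2 . \tag{A.4}$$

**Lemma 1:**

(a) $|c_k(z)-p_k(z)|\le\frac12p_k(z)+Cz^k$.

(b) There is a number $\kappa$, depending on $Y$ and $z$, such that $\int_0^z|c_k(s)-\kappa s^k|\,s^{-2}ds\le C\tau_k(z)$.

*Proof.* Let $\theta$ be any random variable with $|\theta|\le\pi$ and $\mathrm E\theta^2\le z$. Put $u(t)=1-\mathrm E\cos t\theta$ and $\mu_a=\mathrm E\theta^{2a}$. We first show that, for $m\in\{k,k+1\}$ and every $\delta>0$,
$$\sup_{|t|\le k}|(\Gamma\circ u)^{(2m)}(t)|\le\delta\mu_m+C_\delta z^m, \tag{A.5}$$
where $C_\delta$ depends only on $k$ and $\delta$.

For $|t|\le k$ we have $0\le u\le k^2\mu_1/2\le1/2$. Hence $|\Gamma'(u)|\le k^2\mu_1$, and the higher derivatives of $\Gamma$ at $u$ are bounded. Also $|u^{(i)}|\le k\mu_{\lceil i/2\rceil}$ for $i\ge1$, using $|\sin t\theta|\le k|\theta|$ when $i$ is odd. By Faà di Bruno's formula, the left side of (A.5) is at most $C$ times a sum of boundedly many products $\mu_{a_1}\cdots\mu_{a_q}$ with
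$$q\ge2,\qquad 1\le a_r\le m,\qquad m\le\textstyle\sum_r a_r\le2m .$$
Let $\rho=(\mu_m/z)^{1/(m-1)}$, so that $\rho\le\pi^2$. Hölder's inequality gives $\mu_a\le z\rho^{a-1}$ for $1\le a\le m$. Each product is therefore at most
$$z^q\rho^{\sum a_r-q}\le Cz^2(z+\rho)^{m-2}.$$
Take $R\ge1$. If $\rho\ge Rz$, this is at most $Cz\rho^{m-1}/R=C\mu_m/R$. Otherwise it is at most $C(1+R)^{m-2}z^m$. Choosing $R$ large proves (A.5).

(a) Let $\theta$ be $\sqrt zW$ reduced modulo $2\pi$ to $[-\pi,\pi]$. Then $\mathrm E\theta^2\le z$, and $1-\chi(l\sqrt z)=u(l)$ for every integer $l$. Moreover $p_k(z)=\mathrm E(2-2\cos\theta)^k\ge(2/\pi)^{2k}\mu_k$. Now apply (A.3), (A.2) and (A.5) with $m=k$ and $\delta=\frac12(2/\pi)^{2k}$.

(b) Let $\tilde W=W\mathbf 1\{zW^2\le1\}$, and define $\tilde\chi,\tilde c_k$ from $\tilde W$ as $\chi,c_k$ were defined from $W$. Take $\theta=\sqrt z\tilde W$ and $L(t)=\ln\mathrm E\cos t\theta=-u(t)+\Gamma(u(t))$. Since $\mu_{k+1}\le z\tau_k(z)$, (A.5) and (A.1) give $|L^{(2k+2)}|\le Cz\tau_k(z)$ on $[-k,k]$.

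By (A.2), $\tilde c_k(s)=(-1)^k(s/z)^k\,\mathrm EL^{(2k)}(T\sqrt{s/z})$. The function $L$ is even. With $\kappa=(-1)^kL^{(2k)}(0)/z^k$, Taylor's formula therefore yields
$$|\tilde c_k(s)-\kappa s^k|\le C(s/z)^{k+1}z\,\tau_k(z),\qquad s\le z .$$
The integral of the right side against $s^{-2}ds$ on $(0,z]$ is at most $C\tau_k(z)$.

It remains to compare $c_k$ with $\tilde c_k$. Put $v=\mathrm E[W^2;zW^2>1]\le\tau_k(z)$. For $|t|\le k\sqrt s$, both $1-\chi(t)$ and $1-\tilde\chi(t)$ lie in $[0,k^2s/2]$, and they differ by at most $k^2sv/2$. Thus (A.3) gives
$$|c_k(s)-\tilde c_k(s)|\le\mathrm E[(2-2\cos\sqrt sW)^k;\,zW^2>1]+Cs^2v .$$
By (A.4), its integral against $s^{-2}ds$ on $(0,z]$ is at most $Cv$. ∎

**Lemma 2:** The function $G=G_k$ is $C^1$ on $[0,1/k^2]$ and $C^2$ on $(0,1/k^2]$, with $G(0)=G'(0)=0$. There is $C_k\ge1$, depending only on $k$, such that at every $z\in(0,1/k^2]$:

(i) $G''\ge-C_kz^{k-2}$;

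(ii) $-C_kz^{k-1}\le G'-G/z\le2zG''+C_kz^{k-1}$;

(iii) both $G/z$ and $G'$ lie between $\tau_{k-1}/C_k-C_kz^{k-1}$ and $C_k\tau_{k-1}$;

(iv) $|G'-kG/z|+|zG''-(k-1)G'|\le C_k\tau_k$.

*Proof.* By Lemma 1(a) and (A.4), $\nu(ds)=c_k(s)s^{-2}ds$ is a finite signed measure, and $\nu(ds)\ge-Cs^{k-2}ds$. Writing $x=\sqrt{s/z}$ and differentiating (2.1), we get
$$G/z=\int_0^z(1-x)^2d\nu,\qquad G'=\int_0^z(1-x)\,d\nu,\qquad 2zG''=\int_0^zx\,d\nu .$$
The regularity statements follow. Integrating the lower bound on $\nu$ against the non-negative weights $x$, $x(1-x)$ and $x^2$ gives (i) and (ii).

For (iii), let $\omega(x)$ be $1-x$ or $(1-x)^2$. Then $\int_0^z\omega(x)p_k(s)s^{-2}ds=\mathrm E[W^2I(zW^2)]$, where
$$I(r)=\int_0^r\omega(\sqrt{s/r})\,(2-2\cos\sqrt s)^k\,\frac{ds}{s^2}.$$
The function $I$ is non-decreasing and bounded, and on $[0,1]$ it lies between two positive multiples of $r^{k-1}$. Hence $\mathrm E[W^2I(zW^2)]$ lies between two positive multiples of $\tau_{k-1}(z)$. Lemma 1(a) and (A.1) now give (iii).

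The two expressions inside the absolute values in (iv) are integrals of bounded weights against $\nu$. They vanish when $c_k(s)$ is replaced by $\kappa s^k$, since $G$ is then proportional to $z^k$. Lemma 1(b) gives (iv). ∎

### B. Proofs of results

We take $M_k=2C_{k+1}$. By Lemma 2(iii), this ensures $\gamma_{k+1}+M_k\ge0$. We then take $N_k\ge M_k^2$ large enough for the two requirements in the proofs of Propositions 2 and 3, which depend only on $k$. The constant $\varepsilon_k$ is chosen in the next proof.

**Proof of Proposition 1**

All terms tend to 0 with $z$, so $J\ge0$. If $Y$ is Gaussian, $\ln\chi$ is quadratic and every $\gamma_k$ vanishes. Then $U_k<0$, and $V_k\le0$ because $N_k\ge M_k^2$. Thus $J(Y)=0$.

*Continuity.* By (A.3),
$$G_k(z)=\mathrm EH_k(\sqrt zW)+\int_0^1(1-\sqrt s)^2\,\Delta_k[\Gamma(1-\chi(\sqrt{sz}\,\cdot))]\,\frac{ds}{s^2}, \tag{A.6}$$
where
$$H_k(x)=2\int_0^{|x|}(|x|-t)^2(2-2\cos t)^k\,\frac{dt}{t^3}.$$
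The function $H_k$ is even and $C^2$, with $H_k(0)=H_k'(0)=0$ and $H_k''$ bounded.

Let $d=d(Y,\tilde Y)$. The symmetrized variables $W,\tilde W$ of $Y,\tilde Y$ can be coupled so that $\mathrm E(W-\tilde W)^2=d^2$. We have $|H_k(a)-H_k(b)|\le C|a-b|(|a|+|b|)$, and the same bound holds for the cosine. By the Cauchy–Schwarz inequality, the first terms in (A.6) differ by at most $Czd$, and the values of $\chi(t)$ differ by at most $Ct^2d$. The values of $\Gamma$ in (A.6) thus differ by at most $Cs^2z^2d$. Hence
$$|G_k(Y;z)-G_k(\tilde Y;z)|\le Cz\,d(Y,\tilde Y). \tag{A.7}$$

It follows that $U_k=G_{k+1}/z-M_kz^k$ is Lipschitz, uniformly in $z$. In $V_k$, replace $\gamma_{k+1}$ by $\min(\gamma_{k+1},M_k+1)$. This does not change $\max(U_k,V_k)$, because $U_k>z^k$ whenever the replacement has an effect. The squared quantity then lies in $[0,2M_k+1]$, so (A.7) shows that the modified $V_k$ is also Lipschitz, uniformly in $z$.

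Therefore $\sup_z\max(U_k,V_k)$ has a Lipschitz constant $L_k\ge1$ depending only on $k$. It vanishes at the Gaussian distribution and $d\le2$, so it is at most $2L_k$. We set $\varepsilon_k=2^{-k}/L_k$, which gives both bounds in the proposition.

*Positivity.* Let $Y$ be non-Gaussian. By Cramér's theorem, so is $W$. Suppose first that $\mathrm EW^{2k+2}=\infty$ for some $k\ge2$. Then $\tau_k(z)/z^k\to\infty$ as $z\to0$. By Lemma 2(iii), $\gamma_{k+1}\to\infty$, so $U_k>0$ for small $z$.

Suppose now that all moments $m_n=\mathrm EW^n$ are finite. We claim that $\kappa_{2k}>0$ for some $k\ge2$. If not, the recursion
$$m_{2n}=\sum_{i=1}^n\binom{2n-1}{2i-1}\kappa_{2i}\,m_{2n-2i}$$
gives $m_{2n}+|\kappa_{2n}|\le(2n-1)m_{2n-2}$ for $n\ge2$. Both $m_{2n}$ and $|\kappa_{2n}|$ are then at most $1\cdot3\cdots(2n-1)$. The moment and cumulant series are thus entire, and for all real $t$,
$$0\le\frac{d^2}{dt^2}\ln\mathrm Ee^{tW}=1-\sum_{i\ge2}|\kappa_{2i}|\frac{t^{2i-2}}{(2i-2)!}.$$
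This forces $\kappa_{2i}=0$ for all $i\ge2$, so $W$ is Gaussian, a contradiction. For a $k$ with $\kappa_{2k}>0$, (2.3) at orders $k$ and $k+1$ gives $V_k>0$ for small $z$. ∎

**Lemma 3:** Let $d(Y_n,Y)\to0$ with $J(Y)>0$, and let $F_n$ be active at $Y_n$. Along a subsequence, the order $k$ and the type ($U$ or $V$) of $F_n$ are constant, and its parameter $z_n$ tends to some $z>0$. The limiting term is active at $Y$.

*Proof.* We have $F_n(Y_n)\to J(Y)>0$, so the orders are bounded by Proposition 1. Pass to a subsequence with constant order and type and with $z_n\to z$. By (A.7),
$$V_k(Y_n;z_n)\le z_n^k,\qquad U_k(Y_n;z_n)\le G_{k+1}(Y;z_n)/z_n+Cd(Y_n,Y).$$
Both bounds would tend to 0 if $z=0$. Hence $z>0$, and the last assertion follows from (A.7) and continuity in $z$. ∎

**Proof of Proposition 2**

Smoothness follows from (2.2) and Lemma 2. Write $Y=Y_{y_*}$, $y_1=y_*$ and $y_2=1-y_*$. Primes on $G$ denote derivatives in its second argument.

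*Case 1: $F=\varepsilon_kU_k(\cdot\,;z)$.* Put $G=G_{k+1}$ and $C=C_{k+1}$. Since $F$ is active, $z$ maximizes $G(Y;z)/z-M_kz^k$. The left derivative there is non-negative, that is,
$$G'(Y;z)-G(Y;z)/z\ge kM_kz^k\ge4Cz^k .$$
Lemma 2(ii) and (2.2) give
$$y_1^2G''(S_1;y_1z)+y_2^2G''(S_2;y_2z)=G''(Y;z)\ge\tfrac32Cz^{k-1}.$$
As $y_1^2+y_2^2\le1$, one of the two values $G''(S_j;y_jz)$ is at least $\frac32Cz^{k-1}$. The other is at least $-Cz^{k-1}$ by Lemma 2(i). Hence
$$f''(y_*)=\varepsilon_kz\,[G''(S_1;y_1z)+G''(S_2;y_2z)]>0 .$$

*Case 2: $F=\varepsilon_kV_k(\cdot\,;z)$.* Here the constants in $O(\cdot)$ depend only on $k$, and not on $N_k$. Put $a=\gamma_k(Y;z)$ and $\beta=\gamma_{k+1}(Y;z)+M_k$. Since $F$ is active, $U_k(Y;z)\le V_k(Y;z)<z^k$ and $V_k(Y;z)>0$. Thus
$$0\le\beta\le2M_k+1,\qquad a\ge N_k\sqrt z-O(z). \tag{A.8}$$
Lemma 2(iii) at order $k+1$ then gives $\tau_k(Y;z)=O(z^k)$. Applying (iii) again, and (iv) at order $k$, we get
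$$G_{k+1}'(Y;z)/z^k=O(1),\qquad G_k'(Y;z)/z^{k-1}=ka+O(z). \tag{A.9}$$

For $j=1,2$, set
$$a_j'=\frac{G_k'(S_j;y_jz)}{z^{k-1}},\quad a_j''=\frac{G_k''(S_j;y_jz)}{z^{k-2}},\quad \beta_j'=\frac{G_{k+1}'(S_j;y_jz)}{z^{k}},\quad \beta_j''=\frac{G_{k+1}''(S_j;y_jz)}{z^{k-1}} .$$
Suppose that $f'(y_*)=0$ and $f''(y_*)\le0$. The same then holds for the argument of $\tanh$, which means
$$a_1'-a_2'+2z\beta(\beta_1'-\beta_2')=0, \tag{A.10}$$
$$a_1''+a_2''+2z\beta(\beta_1''+\beta_2'')+2z(\beta_1'-\beta_2')^2\le0 . \tag{A.11}$$

By Lemma 2(i), $a_j''\ge-C_k$ and $\beta_j''\ge-C_{k+1}$. So (A.8) and (A.11) imply $\beta_1'-\beta_2'=O(z^{-1/2})$. By (2.2) and (A.9), $y_1\beta_1'+y_2\beta_2'=O(1)$. Hence $\beta_j'=O(z^{-1/2})$ for *both* $j$, however small $y_j$ may be.

Lemma 2(iii), applied to $S_j$, now gives $\tau_k(S_j;y_jz)=O(z^{k-1/2})$. By Lemma 2(iv),
$$y_ja_j''=(k-1)a_j'+O(\sqrt z). \tag{A.12}$$
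Equation (A.10) gives $a_1'-a_2'=O(\sqrt z)$, while (2.2) and (A.9) give $y_1a_1'+y_2a_2'=ka+O(z)$. Thus $a_j'=ka+O(\sqrt z)$. By (A.8) and (A.12),
$$y_ja_j''\ge(2N_k-D_k)\sqrt z,\qquad j=1,2,$$
with $D_k$ depending only on $k$. We require $2N_k>D_k+2(2M_k+1)C_{k+1}$. Since $y_j\le1$ and $z\le\sqrt z$, the left side of (A.11) is then at least
$$2(2N_k-D_k)\sqrt z-4(2M_k+1)C_{k+1}z>0 .$$
This is a contradiction. ∎

**Proof of Proposition 3**

By (2.2), a term evaluated at $\mathbf w^{\mathrm T}\mathbf S$ is a function $f(\mathbf y)$ of the weights $y_l=w_l^2/\|\mathbf w\|^2$, and the same formula defines $f$ on $[0,1]^K$. Its partial derivatives are jointly continuous in $\mathbf y$ and $z>0$. Since $G'(0)=0$ at every order, $\partial_lf(\mathbf e_j)=0$ for $l\ne j$.

Let the term be active at $S_j$, and put $\lambda=\partial_jf(\mathbf e_j)$. For type $U$, we have $G_{k+1}(S_j;z)/z>M_kz^k$, so Lemma 2(ii) gives
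$$\lambda=\varepsilon_kG_{k+1}'(S_j;z)>\varepsilon_k(M_k-C_{k+1})z^k>0 .$$
For type $V$, the relations (A.8) and (A.9) hold with $Y=S_j$, since they used only that the term is active. Here $\lambda$ is a positive multiple of
$$G_k'(S_j;z)/z^{k-1}+2z\beta\,G_{k+1}'(S_j;z)/z^k\ \ge\ kN_k\sqrt z-O(z).$$
Our second requirement on $N_k$ is that it be large enough to make this positive.

By Lemma 3 with $Y_n=S_j$, the terms active at $S_j$ form a compact family. Hence $\lambda\ge\lambda_0>0$ on this family. The stated expansion follows from $y_j=1/(1+\|\boldsymbol\xi\|^2)$ and $\sum_{l\ne j}y_l=1-y_j$.

Suppose that $\mathbf e_j$ is not a strict local maximizer. Then there are weight vectors $\mathbf y^n\to\mathbf e_j$, $\mathbf y^n\ne\mathbf e_j$, at which the index is at least $J(S_j)$. Choose terms $f_n$ active there, and pass to the subsequence of Lemma 3. We have $f_n(\mathbf y^n)\ge J(S_j)\ge f_n(\mathbf e_j)$. But for large $n$ the mean value theorem gives
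$$f_n(\mathbf y^n)-f_n(\mathbf e_j)=-(1-y_j^n)(\lambda+o(1))<0,$$
a contradiction. The point $-\mathbf e_j$ is covered by symmetry. ∎

**Proof of the Corollary**

If $\mathbf w$ has at least two non-zero coefficients, split the output into one summand and the remainder. The output is non-Gaussian by Cramér's theorem, so Proposition 2 excludes a local maximum.

For finitely supported $\mathbf w$, Theorem 1 and compactness show that the index is at most $J(S(0))$. By Proposition 1, this bound extends to the unit sphere of $\ell^2$. Sequences with one non-zero coefficient are therefore global maximizers. ∎

**Proof of Theorem 2**

We may take $\mathbf A=\mathbf I$ and standardized sources, since the corresponding change of variable is a diffeomorphism of the sphere. Constants may now depend on the sources.

*Step 1: convergence of the index and of its terms.* Almost surely, the empirical distribution of $\mathbf S$ converges to the true one in quadratic Wasserstein distance [2]. The standardized projections therefore converge in the distance $d$, uniformly on the sphere. By Proposition 1, $\hat J_n(\mathbf w)\to J(\mathbf w^{\mathrm T}\mathbf S)$ uniformly.

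Let $\mathbf W=(\mathbf S-\mathbf S')/\sqrt2$ and $u(\mathbf v)=1-\mathrm E\cos(\mathbf v^{\mathrm T}\mathbf W)$. On the ball $\|\mathbf v\|^2\le3/(2m^2)$, put
$$g_m(\mathbf v)=\mathrm EH_m(\mathbf v^{\mathrm T}\mathbf W)+\int_0^1(1-\sqrt s)^2\,\Delta_m[\,l\mapsto\Gamma(u(l\sqrt s\,\mathbf v))]\,\frac{ds}{s^2}.$$
Define $\hat u$ and $\hat g_m$ likewise, replacing $\mathrm E$ by the average $\hat{\mathrm E}$ over the $n^2$ ordered pairs of observations. By (A.6), the empirical version of $G_m(\mathbf w^{\mathrm T}\mathbf S;z)$ is
$$\hat g_m\big(\sqrt z\,\mathbf w/\hat\sigma(\mathbf w)\big),\qquad \hat\sigma(\mathbf w)^2=\hat{\mathrm E}(\mathbf w^{\mathrm T}\mathbf W)^2 . \tag{A.13}$$

The derivatives of order at most two of $H_m(\mathbf v^{\mathrm T}\mathbf W)$ and $\cos(\mathbf v^{\mathrm T}\mathbf W)$ are continuous in $\mathbf v$. On bounded sets they are dominated by $C(1+\|\mathbf W\|^2)$. The strong law for U-statistics with integrable kernel [11, Ch. 5], with the usual finite covering argument, shows that their averages converge uniformly on bounded sets, almost surely.

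For large $n$, the arguments of $\Gamma$ in $\hat g_m$ are at most $4/5$. Moreover $\hat u(l\sqrt s\,\mathbf v)$ and its first two derivatives in $\mathbf v$ are $O(s)$, uniformly. Hence $\Gamma(\hat u(l\sqrt s\,\mathbf v))$ and its first two derivatives are $O(s^2)$. By dominated convergence, $\hat g_m\to g_m$ in $C^2$ for every $m$. Thus each empirical term converges in $C^2$ near the sphere, uniformly for $z$ bounded away from 0. We work on this event of probability one.

*Step 2: proof of (i).* Let $\mathbf w_n\in\mathcal M_n$ converge to $\mathbf w$ along a subsequence. If $J(\mathbf w^{\mathrm T}\mathbf S)=0$, the output is Gaussian, and so it involves only Gaussian sources.

Otherwise, for large $n$ choose a term active at the empirical distribution of $\mathbf w_n^{\mathrm T}\mathbf S$. Let $\hat f_n$ be its empirical value as a function of the projection vector. It lies below $\hat J_n$ and equals it at $\mathbf w_n$. Being homogeneous of degree 0, it has zero gradient and negative semidefinite Hessian at $\mathbf w_n$. By Lemma 3 and Step 1, some term active at $\mathbf w^{\mathrm T}\mathbf S$ has the same two properties at $\mathbf w$.

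If $\mathbf w$ had two non-zero coordinates, we could split $\mathbf w^{\mathrm T}\mathbf S$ into one source and the remainder, and these properties would contradict Proposition 2. Hence $\mathbf w=\pm\mathbf e_j$ with $S_j$ non-Gaussian. Conversely, each such point is a strict local maximizer of the uniform limit of the continuous functions $\hat J_n$. It is therefore a limit of their local maximizers.

*Step 3: proof of (ii).* Take a subsequence as in Step 2, and write $\mathbf w_n$ as a multiple of $\mathbf e_j+\boldsymbol\xi_n$, with $\boldsymbol\xi_n\perp\mathbf e_j$ and $\boldsymbol\xi_n\to\mathbf 0$. Regard $\hat f_n$ as a function of $\boldsymbol\xi$. Its gradient vanishes at $\boldsymbol\xi_n$. By Step 1 and Proposition 3, its Hessian tends to $-2\lambda\mathbf I$ uniformly on the segment from $\mathbf 0$ to $\boldsymbol\xi_n$. For large $n$, therefore,
$$\|\boldsymbol\xi_n\|\le\|\nabla\hat f_n(\mathbf 0)\|/\lambda_0 . \tag{A.14}$$

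Fix $m_0$ larger than the order of every term active at any source. These terms form a compact family. So (A.13) and the chain rule bound the $l$-th component of $\nabla\hat f_n(\mathbf 0)$, for $l\ne j$ and large $n$, by a fixed multiple of
$$|\hat{\mathrm E}W_jW_l|+\max_{2\le m\le m_0}\ \sup_{0\le a\le\sqrt{3/2}/m}|\partial_l\hat g_m(a\mathbf e_j)| .$$
The first part of $\partial_l\hat g_m(a\mathbf e_j)$ is
$$\hat{\mathrm E}[W_lH_m'(aW_j)]=\int_0^a\hat{\mathrm E}[W_lW_jH_m''(tW_j)]\,dt .$$
For the second part, put $Z(t)=\hat{\mathrm E}[W_l\sin tW_j]$. The values of $\Gamma'$ that occur are $O(sa^2)$, so this part is at most
$$Ca^2\sum_{i=1}^m\int_0^1|Z(ia\sqrt s)|\,\frac{ds}{\sqrt s}\le C\int_0^2|Z(t)|\,dt$$
in absolute value. Hence $\|\nabla\hat f_n(\mathbf 0)\|\le CR_n$, where
$$R_n=\sum_{j\ne l}\Big\{|\hat{\mathrm E}W_lW_j|+\int_0^2|\hat{\mathrm E}[W_l\sin tW_j]|\,dt+\sum_{m=2}^{m_0}\int_0^1|\hat{\mathrm E}[W_lW_jH_m''(tW_j)]|\,dt\Big\}.$$

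Each average in $R_n$ is $1-1/n$ times a U-statistic of order two. Its kernel has mean zero, because $W_l$ is centered and independent of $W_j$. The kernel is bounded by $C|W_lW_j|$, and independence gives $\mathrm EW_l^2W_j^2=1$. The variance of such a U-statistic is at most $2/n$ times that of its kernel [11, Ch. 5]. Thus $\mathrm ER_n=O(n^{-1/2})$.

The constants above do not depend on the subsequence. By (A.14), there is therefore a constant $C$ such that, almost surely for large $n$, every point of $\mathcal M_n$ is within $CR_n$ of a separating vector. Indeed, a sequence of exceptions would have a subsequence of the kind just treated. By (i), each separating vector is also a limit of points of $\mathcal M_n$. The Hausdorff distance is thus eventually at most $CR_n$, which proves (ii). ∎
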